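\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pull}{\mathrm{next}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Loyalty vs.\ Competition: A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study doctor-proposing Deferred Acceptance with $n+1$ doctors, $n$ hospitals, and independent, uniformly random, complete preferences. Hospitals have loyalty $k$: they give up their current doctor only for one they rank more than $k$ places higher. Ronen, Hess, Belfer, Mauras and Eden showed that for $\sqrt n\ln n\le k\le n-\sqrt n\ln n$, the expected average rank of doctors is $\Omega(\sqrt n/\log n)$, under any rule that selects the next proposer from the history of the run.

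We give a short, self-contained proof. Its main step swaps two entries of one doctor's list to show that, in expectation, no hospital receives more than twice its share of the proposals. With no extra work, the proof gives the stronger bound $\Omega(n/\sqrt{k\log n})$ on the wider range $36\ln n\le k\le n-13\sqrt{n\ln n}$.
\end{abstract}

\section{Introduction}

The Deferred Acceptance algorithm (DA) of Gale and Shapley~\cite{GS62} matches doctors to hospitals by letting doctors propose in order of preference, while each hospital holds on to its best offer so far. With $n$ agents on each side and uniformly random preferences, the doctors do well: their expected average rank for their match is $\Theta(\log n)$~\cite{Wil72,Pit89}. Ashlagi, Kanoria and Leshno~\cite{AKL17} discovered that one extra doctor raises this rank to $\Theta(n/\log n)$. Some doctor must now be turned away by every hospital, and many doctors displace one another before this happens.

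\paragraph{Loyalty vs.\ Competition.}
Ronen, Hess, Belfer, Mauras and Eden~\cite{RHBME25} asked whether doctors are protected from this effect when hospitals are reluctant to switch. In their model, a hospital with \emph{loyalty} $k$ replaces its doctor only if it gains more than $k$ ranks. Their main theorem~\cite[Theorem~4.3]{RHBME25} says that the protection is limited: for $\sqrt n\ln n\le k\le n-\sqrt n\ln n$, the expected number of proposals is $\Omega(n^{3/2}/\log n)$, and the doctors' expected average rank is $\Omega(\sqrt n/\log n)$. The purpose of this paper is to prove that theorem simply.

\subsection{Our Results}

Theorem~\ref{thm:main} shows that in the same random market, with $n+1$ doctors and $n$ hospitals, DA makes
\[
\Omega\bigl(n^2/\sqrt{k\log n}\bigr)
\]
proposals in expectation whenever $36\ln n\le k\le n-13\sqrt{n\ln n}$. As in~\cite{RHBME25}, the next proposer may be any function of the history. The theorem of~\cite{RHBME25} follows on its whole range (Corollary~\ref{cor:original}), with a factor of at least $\sqrt{\log n}$ to spare.

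\paragraph{The Proof.}
For each hospital, we draw in advance the sequence of ranks that its successive proposers will have. Even after these sequences are fixed, no hospital expects more than a $2/n$ fraction of the expected number of proposals (Lemma~\ref{lem:swap}). It is therefore enough to identify, from the sequences alone, a few hospitals that will be busy. We call a hospital \emph{open} while it would accept any of its top few doctors. The unmatched doctor ensures that few hospitals stay open to the end (Lemma~\ref{lem:open}), whereas many more have a sequence that keeps them open for a long time (Lemma~\ref{lem:slow}). Most of the latter must receive many proposals.

For comparison, the proof in~\cite{RHBME25} divides the run into a balanced and an unbalanced phase, and uses a coupon collector bound to limit re-matching in the first. It then classifies both doctors and hospitals as heavy or light, and bounds the time between re-matches by an experiment with two urns, conditioned on three events. None of these steps is needed here.

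\subsection{Related Works}

The closest work is~\cite{RHBME25}, which contains the only earlier proof of the loyalty lower bound that we know of. We keep two of its ideas. The first is that a hospital whose current rank lies in a window slightly above $k$ can still be re-matched, but only slowly. The second is that such a re-match is permanent, so that, by a union bound, no doctor proposes to many of these hospitals. Lemmas~\ref{lem:slow} and~\ref{lem:open} are our versions of these ideas, and we prove both in full.

Without loyalty, Cai and Thomas~\cite{CT22} gave a short proof of the long side's disadvantage. They use list truncation and the Rural Hospital Theorem, and the latter fails under loyalty. Mauras, Pra\l at and Vetta~\cite{MPV25}, also without loyalty, analyze the doctor-proposing run directly, and our argument has the same outline as theirs. They sample in advance the set of ranks of each hospital's early proposers, show that some hospitals must receive many proposals, and deduce that there are many proposals overall. For the last step they prove a high-probability statement~\cite[Lemma~4.5]{MPV25}, by a union bound over sets of hospitals and rounded vectors of proposal counts. We need only expectations, and use the swap of Lemma~\ref{lem:swap} instead. Revealing preferences only when they are needed is the classical principle of deferred decisions; see~\cite{KMP90}.

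\subsection{Organization}

Section~\ref{sec:prelims} sets up the model, Section~\ref{sec:unbalanced} contains the proof, and Section~\ref{sec:discussion} describes what remains open.

\section{Preliminaries}\label{sec:prelims}

There are $n$ hospitals and $N=n+1$ doctors. Each agent ranks the entire other side according to an independent, uniformly random permutation, with rank $1$ the best.

In each step of DA, a function $\pull$ selects an unmatched doctor, who proposes to the best hospital they have not yet tried. Following~\cite[Algorithm~1]{RHBME25}, $\pull$ is an arbitrary function of the set of unmatched doctors and of the history of proposals and their outcomes. (If it also uses independent random coins, we fix them.) The run ends when some doctor has been rejected by all $n$ hospitals, where being displaced counts as a rejection.

\paragraph{Loyalty.}
Let $k$ be a nonnegative integer. An unmatched hospital accepts any proposal. The \emph{current rank} of a matched hospital is the rank it gives to its doctor. A hospital with current rank $r$ accepts a proposer of rank $r'$, and releases its doctor, if and only if
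\begin{equation}\label{eq:loyalty}
r'<r-k.
\end{equation}
As in~\cite{RHBME25}, DA with this rule and any function $\pull$ is called an \emph{L-DA variant}.

Let $m_h$ be the number of proposals that hospital $h$ receives during the run, and let $P=\sum_h m_h$. At the end, all hospitals are matched and the unmatched doctor has made $n$ proposals. Each other doctor's rank for their match equals the number of proposals they made. The average rank of the matched doctors is therefore $P/n-1$. Including the unmatched doctor, with rank $n$ or $n+1$, can only increase the average.

\paragraph{Preference Generation.}
We give each hospital a \emph{tape}: a uniformly random ordering of $1,\dots,N$, independent of the other tapes and of the doctors' lists. The $j$th doctor to propose to a hospital gets the $j$th entry of its tape as their rank.

This leaves the distribution of the run unchanged. Indeed, in the original model, fix the doctors' lists and reveal the rank that $h$ gives to $d$ only when $d$ proposes to $h$. The ranks revealed so far determine the next proposal. No doctor proposes to a hospital twice, so the new rank is uniform among those that this hospital has not yet revealed. The next entry of its tape has the same conditional distribution.

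We write $\mathcal T$ for the collection of all tapes. Note that a hospital's current rank after $j$ proposals is determined by the first $j$ entries of its own tape.

\section{Unbalanced Market}\label{sec:unbalanced}

\begin{theorem}\label{thm:main}
For all sufficiently large $n$, every L-DA variant with loyalty $36\ln n\le k\le n-13\sqrt{n\ln n}$ satisfies
\[
\E[P]\ \ge\ \frac{n^2}{100\sqrt{k\ln n}}.
\]
Consequently, the doctors' expected average rank is $\Omega(n/\sqrt{k\log n})$.
\end{theorem}

We first show that no tape lets a hospital attract much more than its share of the proposals.

\begin{lemma}\label{lem:swap}
For every hospital $h$, we have $\E[m_h\mid\mathcal T]\le \frac2n\,\E[P\mid\mathcal T]$.
\end{lemma}

\begin{proof}
Fix the tapes, so that only the doctors' lists are random. Take a doctor $d$ and a hospital $g\ne h$. Swapping $g$ and $h$ in the list of $d$ preserves the distribution of the lists, and does not affect the run until $d$ first proposes to one of the two. If there is such a proposal, it is thus equally likely to go to $g$ and to $h$. Hence
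\[
\Pr[d\text{ proposes to }h]\ \le\ \Pr[d\text{ proposes to }g\text{ or }h]\ \le\ 2\Pr[d\text{ proposes to }g].
\]
This also holds trivially for $g=h$. Summing over all $d$ and $g$ gives $n\,\E[m_h\mid\mathcal T]\le 2\,\E[P\mid\mathcal T]$.
\end{proof}

It remains to find hospitals that receive many proposals. Set $a=\lceil 6\sqrt{k\ln n}\,\rceil$. The assumptions on $k$ give
\begin{equation}\label{eq:range}
a\le k\qquad\text{and}\qquad k+2a\le N.
\end{equation}
Call a hospital \emph{open} if it is unmatched or its current rank exceeds $k+a$, and \emph{closed} otherwise. Current ranks only decrease, so a closed hospital stays closed.

\begin{lemma}\label{lem:open}
For every $s>0$, the probability that at least $s$ hospitals are open at the end is at most $Ne^{-as/N}$.
\end{lemma}

\begin{proof}
Call a proposal to an open hospital \emph{lucky} if it gets rank at most $a$. By~\eqref{eq:loyalty}, a lucky proposal is accepted and closes the hospital. Since $a\le k$, its proposer is never displaced.

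Fix the doctors' lists and reveal the tape entries as they are read. A hospital that is still open has read none of $1,\dots,a$. So, given the past, each proposal to an open hospital is lucky with probability at least $a/N$. The probability that a given doctor makes at least $s$ proposals to open hospitals, none of them lucky, is then at most $(1-a/N)^s\le e^{-as/N}$. If at least $s$ hospitals are open at the end, the unmatched doctor has done exactly this. A union bound over the $N$ doctors completes the proof.
\end{proof}

Let $t=\lfloor N/(4a)\rfloor$. Call a hospital \emph{slow} if it would still be open after processing the first $t$ entries of its tape. This is a property of the tape alone.

\begin{lemma}\label{lem:slow}
Each hospital is slow with probability at least $a/(8k)$.
\end{lemma}

\begin{proof}
Read the tape up to its first entry that is at most $2k+2a$. Say that this entry has value $r$ and position $j$. Then $r$ is uniform on $\{1,\dots,\min(N,2k+2a)\}$, so by~\eqref{eq:range}, with probability at least $a/(4k)$ we have
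\[
k+a<r\le k+2a.
\]
Condition on any prefix of the tape, up to position $j$, for which this holds. All earlier entries exceed $2k+2a$, so the hospital accepts $r$, and it is still open. If $j\ge t$, it is slow. If $j<t$, it is slow unless it accepts an entry in positions $j+1,\dots,t$, which requires a value below $2a$. These values are all unread, because $2a\le k+a$, and each falls in those positions with probability $(t-j)/(N-j)\le t/N$. Thus the hospital is slow with conditional probability at least $1-2at/N\ge 1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ be the set of slow hospitals, and let $M$ be the average of $m_h$ over $h\in S$, with $M=0$ if $S$ is empty. Since $S$ is determined by $\mathcal T$, Lemma~\ref{lem:swap} gives $\E[M\mid\mathcal T]\le\frac2n\E[P\mid\mathcal T]$, and so $\E[P]\ge\frac n2\E[M]$.

Put $s=na/(32k)\ge\frac{3}{16}\sqrt{n\ln n}$. The tapes are independent, so by Lemma~\ref{lem:slow}, $|S|$ is binomial with mean at least $4s$. By Chebyshev's inequality,
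\[
\Pr[\,|S|<2s\,]\ \le\ 4/\E[|S|]\ \le\ 1/s\ =\ o(1).
\]
Moreover, $as\ge\frac98\, n\ln n$, so by Lemma~\ref{lem:open},
\[
\Pr[\text{at least $s$ hospitals are open at the end}]\ \le\ N\cdot n^{-9n/(8N)}\ =\ o(1).
\]
Both estimates are uniform in $k$ and $\pull$. Outside these two events, $S$ is nonempty and at least half of its hospitals are closed at the end. A slow hospital needs at least $t+1>n/(4a)$ proposals to close, so in this case $M\ge n/(8a)$. For large $n$, we conclude that
\[
\E[P]\ \ge\ \frac n2\,\E[M]\ \ge\ (1-o(1))\,\frac{n^2}{16a}\ \ge\ \frac{n^2}{100\sqrt{k\ln n}}.
\]
The bound on the average rank $P/n-1$ follows, as $n/\sqrt{k\ln n}\ge\sqrt{n/\ln n}\to\infty$.
\end{proof}

\begin{corollary}[Theorem~4.3 of~\cite{RHBME25}]\label{cor:original}
Every L-DA variant with $\sqrt n\ln n\le k\le n-\sqrt n\ln n$ has $\E[P]=\Omega(n^{3/2}/\log n)$, and the doctors' expected average rank is $\Omega(\sqrt n/\log n)$.
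\end{corollary}

\begin{proof}
For large $n$, Theorem~\ref{thm:main} covers every such $k$, and $\sqrt{k\ln n}\le\sqrt{n\ln n}\le\sqrt n\ln n$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Ronen et al.~\cite{RHBME25} ask how the doctors' rank behaves for $k\le n/\log n$, and for $k$ between $n-\sqrt n\ln n$ and $n-\sqrt n$. Theorem~\ref{thm:main} gives partial answers to both questions. At the low end, it shows that for $k=\lceil 36\ln n\rceil$ the expected average rank is still $\Omega(n/\log n)$, the order obtained with no loyalty at all. At the high end, it shows that this rank remains $\Omega(\sqrt{n/\log n})$ up to $k=n-13\sqrt{n\ln n}$.

We prove lower bounds only, and leave open whether $n/\sqrt{k\log n}$ is the true order throughout this range. We also do not treat $k<36\ln n$, where $a$ exceeds $k$ and a lucky proposal need not be permanent. Lemma~\ref{lem:swap}, on the other hand, makes no use of the particular rule~\eqref{eq:loyalty}, and may help in the study of other forms of loyalty.

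\end{document}
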